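\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Counting the peaks of the overlap distribution in the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The overlap distribution $P_J(q)$ of one sample of the SK model is made of peaks. Their number has been predicted to grow as $N^{1/6}$, with sample-to-sample fluctuations of order one. We ask how many peaks have weight larger than $\eps$. For Gaussian couplings, zero field and every $T<T_c$, we prove that the number of such peaks below $q$ is asymptotically a Mittag-Leffler variable times $\eps^{-x(q)/2}/\ln(1/\eps)$, where $x$ is the Parisi function. This holds in the finite, unperturbed system, for thresholds down to a negative power of $N$. It follows that the total number of peaks grows at least as a power of $N$, that the standard deviation of the count exceeds two thirds of its mean, and that one large sample determines the Parisi function. The proof rests on a power-law rate of convergence of the overlaps to a Ruelle cascade.
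\end{abstract}

\section{Introduction}

In the spin glass phase of the Sherrington-Kirkpatrick (SK) model \cite{SK}, the overlap between two copies of a sample has a distribution $P_J(q)$ that remains random as the number of spins $N$ grows \cite{MPSTV}. The disorder average of $P_J$ is smooth below the Edwards-Anderson value $q_{EA}$, but an individual $P_J$ is an irregular comb. Aspelmeier, Billoire, Marinari and Moore \cite{ABMM} proposed counting its peaks. They argued that the number $R$ of peaks has mean of order $N^{1/6}$ and standard deviation $\delta R$ of order one, and that it equals the number of low-lying pure states. They tested the first two predictions on samples of up to $4096$ spins. A related statistic, the fraction of samples with a tall peak at small $q$, was later measured in \cite{YKM}.

Any such count ignores the peaks below some threshold. It does not seem to have been asked how the answer depends on the threshold. We find this dependence exactly, including its random prefactor.

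The closest rigorous results are the following. Panchenko \cite{Pan} derived ultrametricity from the Ghirlanda-Guerra identities \cite{GG}, and so identified the overlaps of generic or perturbed models with those of a Ruelle cascade \cite{Ruelle}. Aronow and Lopatto \cite{AL2} recently proved this convergence for the unperturbed SK model, and found the limiting law of $P_J$. Weak convergence describes $P_J$ at a fixed resolution, and gives no rate of growth for $R$. Jagannath \cite{Jag} constructed clusters at finite $N$, with bounds that are iterated logarithms of an assumed rate of convergence. He singled out finding that rate as the main difficulty. We need a rate that is a power of $N$, for a polynomial number of replicas and at polynomial resolution. We know of no such estimate in the literature, and most of this paper is spent proving one.

The results are stated in Sec.~\ref{TF}. They rest on a quantitative form of the Ghirlanda-Guerra identities, proved in the Appendices. From it we obtain ultrametricity in Sec.~\ref{UM} and a coupling with the cascade in Sec.~\ref{structure}. The peaks are counted in Sec.~\ref{count} and compared with the pure states in Sec.~\ref{pure}. Our powers of $N$ are very small, and we neither prove nor disprove the value $1/6$.

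\section{Theoretical framework}
\label{TF}

Fix $\beta=1/T>1$. The Gibbs measure on $\{\pm1\}^N$ is
\[
G(\sigma)=\frac{e^{H(\sigma)}}{Z},\qquad H(\sigma)=\frac{\beta}{\sqrt{2N}}\sum_{i,j=1}^Ng_{ij}\sigma_i\sigma_j ,
\]
with independent standard Gaussian $g_{ij}$. Replicas $\sigma^1,\sigma^2,\dots$ are independent samples from $G$. We write $\langle\cdot\rangle$ for their average, $E$ for the disorder average and $\P$ for the joint law. Since $P_J$ is even, we use the absolute overlaps $Q(\sigma,\tau)=|\sigma\cdot\tau|/N$ and $Q_{ll'}=Q(\sigma^l,\sigma^{l'})$. The law of $Q_{12}$ under $\P$ is $\mu_N$. Constants $c,C$ depend only on the fixed parameters, and $N$ is always large.

Let $\mu$ be the Parisi measure and $x(s)=\mu([0,s])$. We use the following theorem of Lopatto \cite[Theorems 1.1 and 1.2]{Lop}. The support of $\mu$ is an interval $[0,q_{EA}]$ with $0<q_{EA}<1$. The measure has a bounded density on $[0,q_{EA})$, and $x_{\max}=\mu([0,q_{EA}))$ lies in $(0,2-\sqrt2)$.

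To count peaks we form a histogram. Cut $[0,1]$ at the points $q_{EA}+(j+\frac12)\eta$, $j\in\mathbb Z$, into bins closed on the left. The weight of a bin $I$ is $Y_I=\langle\one(Q_{12}\in I)\rangle$. Let $R_\eps(q)$ be the number of bins contained in $[0,q]$ whose weight exceeds both $\eps$ and the weight of each neighbouring bin. A mirror pair of peaks is thus counted once.

For $0<y<1$, let $t_1<t_2<\cdots$ be a Poisson process of unit rate and put
\begin{equation}
\xi_i=t_i^{-1/y},\quad T_y=\sum_i\xi_i,\quad S_y=T_y^{-y},\quad
\kappa(y)=E\Bigl(\sum_{i\ne j}\xi_i\xi_j\Bigr)^{y/2}.
\end{equation}
The variable $T_y$ is stable, and
\begin{equation}
ET_y^p=\Gamma(1-y)^{p/y}\,\frac{\Gamma(1-p/y)}{\Gamma(1-p)},\qquad p<y .
\label{stable}
\end{equation}
Hence $\Gamma(1-y)S_y$ is a Mittag-Leffler variable, with moments $k!/\Gamma(1+ky)$. We shall see that $\kappa(y)$ is finite.

\begin{theorem}
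\label{main}
Fix $q\in(0,1]$ and let $m=\min(x(q),x_{\max})$. There is $c_0>0$ with the following property. If $N\to\infty$ and $\eps\to0$ with $N^{-c_0}\le\eta\le\eps^6$, then
\begin{equation}
\eps^{m/2}\ln(1/\eps)\,R_\eps(q)\longrightarrow\frac{2\kappa(m)}{m}\,S_m
\end{equation}
in distribution, and the first two moments converge. In particular the standard deviation $\delta R_\eps(q)$ satisfies
\begin{equation}
\frac{\delta R_\eps(q)}{ER_\eps(q)}\longrightarrow
\left(\frac{2\,\Gamma(1+m)^2}{\Gamma(1+2m)}-1\right)^{1/2}.
\label{width}
\end{equation}
\end{theorem}

One consequence is that, for $q<q_{EA}$,
\[
\frac{2\ln R_\eps(q)}{\ln(1/\eps)}\longrightarrow x(q)\qquad\text{in probability.}
\]
So although $P_J$ is not self-averaging, its disorder average can be read off from the small peaks of a single sample. The next statement needs neither bins nor a threshold. In it $P_J(q)$ is the probability of the lattice value $q$.

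\begin{theorem}
\label{power}
There is $c>0$ such that, with probability tending to one, there are at least $N^c$ pairs of overlap values $q_1<q_1'<q_2<q_2'<\cdots$ with $P_J(q_i)\ge N^cP_J(q_j')$ for all $i,j$. Thus the number of local maxima of $P_J$ grows at least as a power of $N$.
\end{theorem}

We now state the estimate on which both theorems rest. Put $\gamma=1/2000$. Call $s$ \emph{admissible} if it is at distance at least $N^{-\gamma}$ from $0$, $q_{EA}$ and $1$. For a function $F$ on $[0,1]$, let $G^F$ be the probability measure proportional to $e^{F(Q(\sigma^1,\tau))}G(\tau)$. Write $G(F)$ for the average of $F(Q(\sigma^1,\tau))$ over $\tau\sim G$.

\begin{proposition}
\label{GG}
Let $f=\one_{[0,s)}$ with $s$ admissible. Then $|\mu_N(f)-\mu(f)|\le N^{-\gamma}$. Let $\Phi(G,\sigma^1,\dots,\sigma^n)$ be bounded by $1$ and continuously differentiable in the weights $G(\tau)$, with partial derivatives bounded by $\Lambda$. Then
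\begin{equation}
\Bigl|E\Bigl\langle D_f\Phi+\Phi\cdot\Bigl(\mu_N(f)+\sum_{l=2}^nf(Q_{1l})-nG(f)\Bigr)\Bigr\rangle\Bigr|\le(n+\Lambda)N^{-\gamma},
\label{gg}
\end{equation}
where $D_f\Phi=\partial_t\Phi(G^{tf},\sigma^1,\dots,\sigma^n)|_{t=0}$.
\end{proposition}

When $\Phi$ does not depend on $G$, these are the Ghirlanda-Guerra identities. The expectation in (\ref{gg}) is linear in $f$ and vanishes for constant $f$. Any replica can take the role of $\sigma^1$.

\section{Ultrametricity at finite $N$}
\label{UM}

We use two ideas of Panchenko \cite{Pan}: an invariance under reweighting, and a comparison of barycentres. His proof duplicates replicas one at a time, and the number of steps diverges with the accuracy required. We reweight only twice, which keeps all losses polynomial.

\begin{lemma}
\label{tilt}
Let $n\le3$ and $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^n)$. Let $e^F$ be a right-continuous step function with values in $[\theta,1]$ and at most two jumps, both admissible. Let $\mathcal A,\mathcal B$ be sets such that $(G',\boldsymbol\sigma)\in\mathcal B$ whenever $(G,\boldsymbol\sigma)\in\mathcal A$ and $\|G'-G^F\|_1\le\theta$. Then
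\[
\P(\mathcal B)\ge e^{\mu_N(F)}E\bigl\langle e^{\sum_{l\ge2}F(Q_{1l})}\one_{\mathcal A}\bigr\rangle-C\theta^{-6}N^{-\gamma}.
\]
\end{lemma}

\begin{proof}
Let $\Phi(G',\boldsymbol\sigma)=(1-d/\theta)_+$, where $d$ is the $\ell^1$ distance from $G'$ to $\{G^F:(G,\boldsymbol\sigma)\in\mathcal A\}$. By mollification we may treat $\Phi$ as smooth, with $\Lambda=1/\theta$. For $0\le t\le1$ put
\[
\Phi_t=\Phi(G^{tF},\boldsymbol\sigma)\,\frac{\exp\bigl(t\mu_N(F)+t\sum_{l\ge2}F(Q_{1l})\bigr)}{G(e^{tF})^n}.
\]
Since $G^{sF}(e^{tF})=G(e^{(s+t)F})/G(e^{sF})$, differentiation gives
\[
\partial_t\Phi_t=D_F\Phi_t+\Phi_t\cdot\Bigl(\mu_N(F)+\sum_{l\ge2}F(Q_{1l})-nG(F)\Bigr).
\]
The function $\Phi_t$ and its partial derivatives are bounded by $C\theta^{-5}$. The jumps of $F$ are at most $\ln(1/\theta)$. So (\ref{gg}) yields $E\langle\Phi_0\rangle\ge E\langle\Phi_1\rangle-C\theta^{-6}N^{-\gamma}$. Now use $\Phi_0\le\one_{\mathcal B}$ and $G(e^F)\le1$.
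\end{proof}

\begin{proposition}
\label{ultra}
For each $a\in(0,q_{EA})$ there is $\gamma_1\in(0,\gamma)$ such that
\[
\P\bigl(Q_{23}\ge\max(a,Q_{12},Q_{13}),\ |Q_{12}-Q_{13}|>N^{-\gamma_1}\bigr)\le N^{-\gamma_1}.
\]
\end{proposition}

\begin{proof}
Let $w=N^{-6\gamma_1}$ and cut $[0,1]$ into cells at the points $q_{EA}+(j+\frac12)w$. Take a cell $[s,s+w)$ with $a/2\le s<q_{EA}$. Take two cells $I,I'\subset[0,s+w)$ at distance at least $w^{1/5}$ from each other. We claim that
\[
\mathcal T=\{Q_{12}\in I,\ Q_{13}\in I',\ Q_{23}\in[s,s+w)\}
\]
has probability less than $w^4$. This suffices, because there are $O(w^{-3})$ such events and $\P(Q_{23}\ge q_{EA}+w/2)\le N^{-\gamma}$.

Suppose that $\P(\mathcal T)\ge w^4$. Let $B(\tau)=\{\rho:Q(\tau,\rho)\ge s+w\}$ and $y=x(a/2)/2>0$. By Proposition~\ref{GG}, $\mu_N([s+w,1])\le1-y$. Set
\[
\theta=w^{11/y},\qquad p=\theta w^{-6},\qquad\theta'=(w^4p^6)^{1/y}.
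\]
These are fixed powers of $w$. For small $\gamma_1$, the errors in the two uses of Lemma~\ref{tilt} below are therefore at most $\theta$ and $\theta'$ respectively.

\emph{First reweighting.} Let $\mathcal A$ be the part of $\mathcal T$ on which $G(B(\sigma^3)^c)\ge w^4/2$. Since $\sigma^2\notin B(\sigma^3)$ on $\mathcal T$, we have $\P(\mathcal A)\ge w^4/2$. Reweight around $\sigma^3$, with $e^F=\theta$ on $[s+w,1]$ and $e^F=1$ elsewhere. On $\mathcal A$ we have $F(Q_{13})=F(Q_{23})=0$ and $G^F(B(\sigma^3))\le2\theta w^{-4}\le wp-\theta$. Hence
\[
\P\bigl(\mathcal T,\ G(B(\sigma^3))\le wp\bigr)\ge\tfrac12\theta^{1-y}w^4-\theta\ge2p .
\]
So with probability at least $p$, we have $Q_{12}\in I$ and $G(A)\ge p$, where
\[
A=\{\tau:\ Q(\sigma^1,\tau)\in I',\ Q(\sigma^2,\tau)\in[s,s+w),\ G(B(\tau))\le wp\}.
\]

\emph{Second reweighting.} Take this last event as the new $\mathcal A$, with $n=2$. Reweight around $\sigma^2$, with $e^F$ equal to $wp^2$ on $[0,s)$, to $1$ on $[s,s+w)$ and to $\theta'$ on $[s+w,1]$. On $\mathcal A$ the normalization $G(e^F)$ lies in $[p,1]$, and $G^F$ is proportional to $G$ on $A$. We may therefore take for $\mathcal B$ the set of $(G,\sigma^1,\sigma^2)$ such that
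\begin{itemize}
\item[(i)] $Q_{12}\in I$, \ $G(B(\sigma^2))\le2\theta'/p$, \ and \ $G\{\tau:Q(\sigma^2,\tau)<s\}\le2wp$;
\item[(ii)] some set $A\subset\{\tau:Q(\sigma^1,\tau)\in I'\}$ has $G(A)\ge p/2$, and $G(B(\tau)\mid A)\le2w$ for all $\tau\in A$.
\end{itemize}
Lemma~\ref{tilt} gives $\P(\mathcal B)\ge\theta'^{\,1-y}(wp^2)^2p-\theta'\ge2\theta'/(wp)$.

\emph{Barycentres.} Fix $(G,\sigma^1)$ such that $A^*=\{\rho:(G,\sigma^1,\rho)\in\mathcal B\}$ has $G(A^*)\ge2\theta'/(wp)$, and fix $A$ as in (ii). By (i), $G(B(\rho)\mid A^*)\le w$ for all $\rho\in A^*$. The unit vectors $\tau\otimes\tau/N$ have scalar products $Q^2$. Let $v$ and $v^*$ be their means under $G(\cdot\mid A)$ and $G(\cdot\mid A^*)$. Then
\[
|v|^2,\ |v^*|^2\le(s+w)^2+2w,\qquad v\cdot v^*\ge s^2(1-4w),
\]
so $|v-v^*|\le C\sqrt w$. But the scalar products of $v$ and $v^*$ with $\sigma^1\otimes\sigma^1/N$ differ by at least $\operatorname{dist}(I,I')^2\ge w^{2/5}$. This is a contradiction.
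\end{proof}

\section{The structure of $P_J(q)$}
\label{structure}

Fix $a\in(0,q_{EA})$. Let $s_1<\dots<s_K$ be the bin boundaries in $[a,q_{EA})$, and put
\[
I_j=[s_j,s_{j+1}),\qquad x_j=x(s_j),\qquad\Delta_j=x_{j+1}-x_j\in(0,C\eta].
\]
The \emph{level} $L_{ll'}$ of two replicas is the number of $j$ with $s_j\le Q_{ll'}$.

We recall the facts about Ruelle cascades that we need \cite{Pit,Bas,Book}. For $\vartheta>-y$, the Poisson-Dirichlet law ${\rm PD}(y,\vartheta)$ is the law of $(\xi_i/T_y)_i$ under the bias $T_y^{-\vartheta}$. A size-biased pick from it has the law ${\rm Beta}(1-y,y+\vartheta)$. The cascade with parameters $x_1,\dots,x_K$ is a Markov chain of finer and finer partitions $\Pi_1,\dots,\Pi_K$ of a unit mass. The weights $W_A$ of the blocks $A\in\Pi_j$ are ${\rm PD}(x_j,0)$. For $k>j$, one obtains $\Pi_k$ by splitting the blocks of $\Pi_j$ in independent ${\rm PD}(x_k,-x_j)$ proportions.

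The level of two points sampled from the cascade is the number of partitions in which they share a block. These levels obey the exact Ghirlanda-Guerra identities. That is, given the array $\mathsf L$ of levels of $k$ points,
\begin{equation}
\P(L_{l,k+1}\ge j\mid\mathsf L)=\frac{1-x_j+\#\{l'\ne l:\ L_{ll'}\ge j\}}{k}.
\label{crp}
\end{equation}
The counterpart of $Y_{I_j}$ in the cascade is
\begin{equation}
Y_j=\sum_{A\in\Pi_j}Y_{jA},\qquad Y_{jA}=W_A^2U_A,
\end{equation}
where $1-U_A$ is the sum of the squared proportions in which $A$ splits in $\Pi_{j+1}$. Given $\Pi_1,\dots,\Pi_j$, the $U_A$ are independent copies of a variable $U_j$ with mean $\Delta_j/(1-x_j)$.

\begin{proposition}
\label{couple}
Let $\eta\to0$ with $\eta\ge N^{-c_0}$, where $c_0$ is small enough, and let $n=2\lceil\eta^{-3}\rceil$. The SK model and the cascade, each with $n$ replicas, can be coupled so that the following hold with probability at least $1-C\eta$.
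\begin{itemize}
\item[(a)] The two arrays of levels are equal.
\item[(b)] No triple of replicas lies in the event of Proposition~\ref{ultra}.
\item[(c)] Every weight $Y_I$ or $Y_j$ is within $\eta$ of the corresponding frequency among the pairs of replicas $(1,2),(3,4),\dots$
\end{itemize}
On this event $|Y_{I_j}-Y_j|\le2\eta$ for $1\le j<K$.
\end{proposition}

\begin{proof}
Suppose that the levels of three SK replicas are not ultrametric. Then for some $j$, two of their overlaps are at least $s_j$ and the third is smaller. Either the third lies in $[s_j-N^{-\gamma_1},s_j)$, or the event of Proposition~\ref{ultra} occurs after relabelling. By Propositions~\ref{GG} and \ref{ultra}, the levels of $n$ replicas are thus ultrametric except with probability $Cn^3KN^{-\gamma_1}$.

An ultrametric extension of an array $\mathsf L$ from $k$ to $k+1$ replicas is determined by two data. These are $j=\max_lL_{l,k+1}$, and the class of the equivalence relation $L\ge j$ on which the maximum is attained. When all $k+1$ replicas are ultrametric, the indicator of this extension is
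\begin{equation}
\one_{\mathsf L}\cdot\Bigl[\one(L_{l,k+1}\ge j)-\sum_{l'}\one(L_{l',k+1}\ge j+1)\Bigr].
\label{ext}
\end{equation}
Here $l$ belongs to the class, and $l'$ runs over representatives of its subclasses at level $j+1$.

For fixed $l$ and $j$, use (\ref{gg}) with $\Phi$ an arbitrary sign depending on $\mathsf L$. It shows that the SK model satisfies (\ref{crp}) up to an error whose absolute value, averaged over $\mathsf L$, is at most $CN^{-\gamma}$. Each pair $(l,j)$ occurs in (\ref{ext}) for at most two extensions of $\mathsf L$. Adding a replica therefore increases the total variation distance between the two laws by at most $CkK\cdot n^3KN^{-\gamma_1}$. The final distance is at most $Cn^5K^2N^{-\gamma_1}$, which is below $\eta$ for small $c_0$.

Couple the arrays optimally, and sample all other variables conditionally on them. This gives (a). A union bound gives (b). The squared errors in (c), summed over the bins, have mean at most $2/n\le\eta^3$, so (c) follows from Markov's inequality.
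\end{proof}

\section{The number of peaks and its sample-to-sample fluctuations}
\label{count}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose $a>0$ with $x(2a)\le m/10$ and use the coupling just constructed. The $x_j$ stay in a compact subset of $(0,1)$, and all estimates below are uniform there. We compute $R_\eps(q)$ up to an error $o(\eps^{-m/2}/\ln(1/\eps))$ in $L^2$. The counts of peaks are at most $2/\eps$, so events of probability $O(\eps^3)$ can be ignored.

\emph{Blocks.} Let $n_j(w)$ be the number of blocks of $\Pi_j$ heavier than $w$. Let $S^{(j)}=\lim_{w\to0}w^{x_j}n_j(w)$, which has the law of $S_{x_j}$. In the Poisson representation, $n_j(w)=\#\{i:t_i<S^{(j)}w^{-x_j}\}$. Both $S^{(j)}$ and $\sup_t|\#\{i:t_i<t\}-t|/(1+t^{3/4})$ have moments of all orders. Since $n_j(w)=0$ for $w\ge1$, we get
\begin{equation}
\bigl\|n_j(w)-S^{(j)}w^{-x_j}\bigr\|_4\le Cw^{-3x_j/4}\qquad\text{for all }w>0 .
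\label{blocks}
\end{equation}

\emph{Large and small overlaps.} Above $s_K$ there is the bin containing $q_{EA}$, followed by bins of total mean weight at most $N^{-\gamma}$. Together they contribute $O(1)$.

For the bins below $s_1$, put $\Sigma=\sum_{A\in\Pi_1}W_A^{m/5}$. This is bounded in $L^4$ by (\ref{blocks}), because $x_1\le m/10$. At most $\Sigma\eps^{-m/5}$ blocks of $\Pi_1$ are heavier than $\eps$, and the others have total weight at most $\Sigma\eps^{1-m/5}$. By (a) and (b), the sampled overlaps between two given blocks differ by at most $2N^{-\gamma_1}<\eta$, so they meet at most two bins. The pairs of replicas involving a light block have frequency at most $2\Sigma\eps^{1-m/5}+\eta$, except with probability $\eta$. By (c), a bin heavier than $\eps$ has frequency at least $\eps/2$. Hence at most $C\Sigma^2\eps^{-2m/5}$ such bins lie below $s_1$, which is negligible.

\emph{Each peak comes from one block.} Let $I_1,\dots,I_k$, with $k<K$, be the remaining bins in $[0,q]$. Then $x_{k+1}=m-O(\eta)$. Define
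\[
\mathcal N(\eps)=\#\{(j,A):\ j\le k,\ Y_{jA}>\eps\},\qquad
\Xi=\sum_{j<K}\sum_{A\ne A'}Y_{jA}Y_{jA'}+\sum_{j<K-1}Y_jY_{j+1}.
\]
The independence of the splittings and $EU_j\le C\Delta_j$ give $E\Xi\le C\eta$. We may therefore assume $\Xi\le\eps^3/2$. Then $Y_j\ge\eps/2$ implies
\begin{equation}
Y_j-\max_AY_{jA}\le\eps^2,\qquad Y_{j\pm1}\le\eps^2,
\label{isolated}
\end{equation}
the second bound whenever $1\le j\pm1<K$. So the number of peaks counted among $I_1,\dots,I_k$ lies between $\mathcal N(\eps+2\eps^2)-2$ and $\mathcal N(\eps-2\eps^2)$. We now evaluate $\mathcal N(\eps)$. The same computation applies at $\eps\pm2\eps^2$ and gives the same leading term.

\emph{Averaging over the splittings.} Given $\Pi_1,\dots,\Pi_j$, the $j$th term of $\mathcal N(\eps)$ is a sum of independent indicators. Its conditional mean is $E_{U_j}n_j(\sqrt{\eps/U_j})$. Let $\mathcal C$ be the sum of these means over $j\le k$. Orthogonality of martingale increments gives $\|\mathcal N(\eps)-\mathcal C\|_2^2\le E\mathcal C$, and (\ref{blocks}) gives
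\begin{equation}
\Bigl\|\mathcal C-\sum_{j\le k}S^{(j)}\eps^{-x_j/2}EU_j^{x_j/2}\Bigr\|_2\le C\eps^{-3m/8}\sum_{j\le k}EU_j^{3x_j/8}.
\label{comp}
\end{equation}

Write $y=x_j$, $y'=x_{j+1}$, $T=T_{y'}$ and $U=1-\sum_i\xi_i^2/T^2$. Then $EU_j^p=E(T^yU^p)/ET^y$, and $ET^y\sim y/\Delta_j$ by (\ref{stable}). For $3y/8\le p\le y/2$ we have
\[
T^yU^p\le2\,T^{y-p}(T-\xi_1)^p .
\]
The variable $T$ has moments of all orders below $y'$, and $T-\xi_1$ has moments of all orders below $2y'$. H\"older's inequality with exponents $3/2$ and $3$ shows that the right side is bounded in $L^{21/20}$. So $E(T^yU^p)$ is bounded, and continuous up to $y'=y$. Since $T^2U=\sum_{i\ne i'}\xi_i\xi_{i'}$, the function $\kappa$ is finite and continuous, and
\[
EU_j^{3x_j/8}\le C\Delta_j,\qquad EU_j^{x_j/2}=\Bigl(\frac{\kappa(x_j)}{x_j}+o(1)\Bigr)\Delta_j .
\]
Inserting this in (\ref{comp}), we obtain
\begin{equation}
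\mathcal N(\eps)=\sum_{j\le k}\Bigl(\frac{\kappa(x_j)}{x_j}+o(1)\Bigr)S^{(j)}\,\Delta_j\eps^{-x_j/2}+O_{L^2}(\eps^{-3m/8}).
\label{sum}
\end{equation}

\emph{The random prefactor.} The coefficients $\Delta_j\eps^{-x_j/2}$ add up to $(2+o(1))\eps^{-m/2}/\ln(1/\eps)$, and they concentrate at $x_j=m$. It remains to show that $\|S^{(j)}-S^{(k)}\|_2$ is small when $y=x_j$ is close to $y'=x_k$. (Up to normalization, $S^{(j)}$ is the Mittag-Leffler process of \cite{Moh}.)

For $j<k$ we have $w^{y'}E(n_k(w)\mid\Pi_j)=\sum_{A\in\Pi_j}W_A^{y'}h(w/W_A)$. Here $v^{-y'}h(v)$ is the mean number of ${\rm PD}(y',-y)$ weights above $v$. The function $h$ is bounded and has a limit at $0$, by the argument for (\ref{blocks}) and H\"older's inequality. So $E(S^{(k)}\mid\Pi_j)$ is proportional to $\sum_AW_A^{y'}$. Under ${\rm PD}(y,\vartheta)$ this sum has mean
\[
\frac{\Gamma(y'-y)\,\Gamma(1+\vartheta)}{\Gamma(1-y)\,\Gamma(y'+\vartheta)} .
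\]
Biasing by $S^{(j)}$ changes $\vartheta$ from $0$ to $y$. Therefore
\[
\frac{E(S^{(j)}S^{(k)})}{ES^{(j)}\,ES^{(k)}}=\frac{\Gamma(1+y)\Gamma(y')}{\Gamma(y+y')}.
\]
At $y'=y$ the right side equals $ES_y^2/(ES_y)^2$, which proves the required continuity. Now (\ref{sum}) gives
\begin{equation}
\eps^{m/2}\ln(1/\eps)R_\eps(q)-\frac{2\kappa(m)}{m}S^{(k)}\longrightarrow0\quad\text{in }L^2 .
\label{final}
\end{equation}
Since $S^{(k)}$ has the law of $S_{x_k}$ and $x_k\to m$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{power}]
Take $q=1$, $\eta=N^{-c_0}$ and $\eps=\eta^{1/6}$. Recall (\ref{isolated}) and that $S_m>0$ almost surely. With probability tending to one, the preceding proof supplies at least $\eps^{-m/3}$ bins heavier than $\eps$ whose neighbours weigh at most $2\eps^2$. Each bin contains $(1+o(1))N\eta/2$ overlap values. Let $q_i$ maximize $P_J$ in the $i$th heavy bin, and let $q_i'$ minimize it in the next bin. Then $P_J(q_i)\ge P_J(q_j')/(3\eps)$ for all $i,j$.
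\end{proof}

The right side of (\ref{width}) decreases with $m$ and is about $0.68$ at $m=2-\sqrt2$. So the limiting relative width exceeds $2/3$ at every temperature below $T_c$. In \cite{ABMM} the estimate $\delta R=O(1)$ was inferred from free energy fluctuations of order $N^{1/6}$. That scale has since been established \cite{OAI}, but $\delta R=O(1)$ fails for every count covered by Theorem~\ref{main}. The exponents fitted in \cite{ABMM} to the visual count were $0.17\pm0.14$ for $E(R)$ and $0.07\pm0.13$ for $\delta R$, which is compatible with their being equal.

\section{The number of pure states}
\label{pure}

Take $q=1$, so that $m=x_{\max}$. At resolution $\eta$, the blocks of $\Pi_k$ stand for the pure states, each taken together with its spin reverse. A state of weight $W$ contributes $W^2$ to the peak at $q_{EA}$. By (\ref{blocks}), the number of states contributing more than $\eps$ is $n_k(\sqrt\eps)\sim S^{(k)}\eps^{-m/2}$. The same variable $S^{(k)}$ appears in (\ref{final}). Hence, in our coupling,
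\[
\frac{\text{number of peaks}}{\text{number of states}}=\frac{2\kappa(m)+o(1)}{m\ln(1/\eps)}\qquad\text{in probability.}
\]
The identification of peaks with states proposed in \cite{ABMM} thus gives the right exponent and the right sample-to-sample variation, but misses a logarithm. The two numbers would agree for a binary tree, whereas in the cascade many states leave one branch point and share one peak. A similar logarithm occurs in the number of collisions of the Bolthausen-Sznitman coalescent \cite{DIMR}.

Our results stop at weights and widths that are small powers of $1/N$. Finer structure may dominate the total number of local maxima, whose exponent and fluctuations remain open. We have also used Gaussian couplings in an essential way, whereas those simulated in \cite{ABMM} are binary.

\appendix

\section{An estimate for the Parisi functional}
\label{appP}

For a distribution function $z$ on $[0,1]$, let $u=u^z$ solve
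\[
u_s+\tfrac{\beta^2}{2}\bigl(u_{hh}+z(s)u_h^2\bigr)=0,\qquad u(1,h)=\ln\cosh h .
\]
Put $\mathcal P(z)=u(0,0)-\frac{\beta^2}2\int_0^1sz\,ds$. With a Brownian motion $B$, define
\[
dX_s=\beta^2z(s)M_s\,ds+\beta\,dB_s,\quad X_0=0,\quad M_s=u_h(s,X_s),\quad\varphi(s)=EM_s^2 .
\]
We use the following standard facts (\cite{AC,JT}; see also \cite[Sec.~2]{Lop}).
\begin{itemize}
\item The function $u$ is even in $h$, with $|u_h|\le1$ and $0<u_{hh}\le1$. Its higher $h$-derivatives are bounded uniformly in $z$, and $\|u^y_h-u^z_h\|_\infty\le C\|y-z\|_\infty$.
\item The process $M$ is a martingale. Along $X$ one has $\varphi'=\beta^2Eu_{hh}^2$. This function is Lipschitz, with $\varphi''=\beta^4E(u_{hhh}^2-2zu_{hh}^3)$ almost everywhere.
\item The functional $\mathcal P$ is convex and is minimized by $x$. Moreover
\begin{equation}
u^z(0,0)=\max_{v}E\Bigl[\ln\cosh\Bigl(\beta B_1+\beta^2\!\int_0^1\!zv\,ds\Bigr)-\frac{\beta^2}2\int_0^1zv^2ds\Bigr],
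\label{control}
\end{equation}
where $v$ is adapted with $|v|\le1$. The maximum is attained at $v=M$.
\end{itemize}
Subtracting the equations for $u^y$ and $u^z$ and applying It\^o's formula along $X$ gives
\begin{equation}
u^y(r,h)-u^z(r,h)=\frac{\beta^2}2E\Bigl[\int_r^1(y-z)M^2ds\Bigm|X_r=h\Bigr]+O(\|y-z\|_\infty^2).
\label{expand}
\end{equation}
In particular, the derivative of $\mathcal P$ at $z$ in the direction $y-z$ is $\frac{\beta^2}2\int(y-z)(\varphi-s)\,ds$.

Let $\zeta$ be the measure with distribution function $z$. Define $V(r)=\int_r^1(\varphi(s)-s)\,ds$, $\Theta(r)=\int_r^1(z-x)\,ds$, and
\[
\mathcal D(\zeta)=\int\Bigl[\,|\varphi(r)-r|+\int V(\max(s,r))\,\zeta(ds)-\min_{[r,1]}V\Bigr]\zeta(dr).
\]

\begin{lemma}
\label{scalar}
$\|\Theta\|_\infty^{30}\le C\,\mathcal D(\zeta)$.
\end{lemma}

\begin{proof}
It suffices to show that $\|\Theta\|_\infty^6\le C\theta$ whenever $\mathcal D(\zeta)\le\theta^5$ and $\theta>0$ is small. Among the quantiles of $\zeta$ of orders between $\theta$ and $2\theta$ there is a point $r$ at which the square bracket is at most $\theta^4$. Then $z(r)\ge\theta$, $z\le2\theta$ on $[0,r)$, and
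\[
|\varphi(r)-r|\le\theta^4,\qquad V(r)-\min_{[r,1]}V\le\theta^3 .
\]
Since $\varphi\le E\tanh^2X_1\le1-c$, we have $r+\theta\le1$. Taylor expansion of $V(r)-V(r+\theta)$ gives $\varphi'(r)\le1+C\theta$. On $[0,r)$ we have $\varphi''\ge-C\theta$. Integrating backwards from $r$, we find in turn that $\varphi'\le1+C\theta$, $\varphi(s)-s\ge-C\theta$ and $V\ge V(r)-C\theta$ on that interval. With the bound on the square bracket, this gives $\int V\,d\zeta-\min_{[0,1]}V\le C\theta$. By convexity,
\[
\mathcal P(z)-\mathcal P(x)\le\frac{\beta^2}2\int V\,d(\zeta-\mu)\le C\theta .
\]

For a lower bound we follow the strict convexity argument of \cite{AC}. From here to the end of the proof, $X$, $M$ and $\varphi$ refer to $x$. Take $v=M$ in (\ref{control}), and expand $\ln\cosh$ to second order in the bounded variable
\[
D=\beta^2\int_0^1(z-x)M\,ds=\beta^2\int_0^1\Theta\,dM .
\]
Since $M_1=\tanh X_1$, the result is
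\[
\mathcal P(z)-\mathcal P(x)\ge\frac{\beta^2}2\int_0^1(z-x)(\varphi-s)\,ds+cE\frac{D^2}{\cosh^2X_1}.
\]
The first term is nonnegative because $x$ is the minimizer. The second is at least $c(ED^2)^2$ by the Cauchy-Schwarz inequality. Finally $ED^2=\beta^4\int\Theta^2\varphi'\,ds\ge c\|\Theta\|_\infty^3$, since $\varphi'\ge c$ and $\Theta$ is $1$-Lipschitz with $\Theta(1)=0$.
\end{proof}

\section{The $N$ dependence of the Ghirlanda-Guerra identities}
\label{appGG}

We prove Proposition~\ref{GG}. By gauge symmetry $\sigma^1$ is uniformly distributed. Given $\sigma^1$, the couplings have a law $\nu$ with density proportional to $\exp(-|g|^2/2+H(\sigma^1)-\ln Z)$. This density is log-concave. Aronow and Lopatto \cite{AL1} used this observation, with the Brascamp-Lieb inequality, to study the free energy. We apply it to
\[
\Psi(t)=\ln E_\nu\frac1{G(e^{tf})}=\ln E\,\frac{2^Ne^{H(\sigma^1)}}{\sum_\tau e^{H(\tau)+tf(Q(\sigma^1,\tau))}} .
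\]
This function does not depend on $\sigma^1$, so in estimating it we take $\sigma^1=(1,\dots,1)$. The integrand is jointly log-concave in $(g,t)$, so $\Psi$ is concave by Pr\'ekopa's theorem \cite{Pre}. We shall bound $\Psi$ from below at very large $|t|$. Concavity then forces it to be nearly linear at $t=0$, and this yields (\ref{gg}).

\emph{Step 1: duality.} Cut $[0,1]$ into $d\le\sqrt N$ intervals, closed on the left, with lengths between $N^{-1/2}$ and $2N^{-1/2}$ and with $s$ as one of the cuts. Let $r_k$ be their midpoints. Let $Z_k$ be the sum of $e^{H(\tau)}$ over those $\tau$ with $Q(\sigma^1,\tau)$ in the $k$th interval. For a probability measure $\zeta=\sum_k\zeta_k\delta_{r_k}$ put
\[
\mathcal I(\zeta)=\ln E\Bigl(2^Ne^{H(\sigma^1)}\prod_kZ_k^{-\zeta_k}\Bigr).
\]
We claim that for each $|t|\le N$ there is a $\zeta$ with
\begin{equation}
\Psi(t)\ge\mathcal I(\zeta)-t\zeta(f)-C\sqrt N\ln N .
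\label{dual}
\end{equation}
Let $\mathsf P$ be the Gaussian measure multiplied by $2^Ne^{H(\sigma^1)}$, and let $\ell_k=\ln Z_k+tf(r_k)$. Each $\ell_k$ is convex in $g$. So $\omega(b)=\ln\mathsf P(\ell_k\le b_k\text{ for all }k)$ is concave in $b$, again by Pr\'ekopa's theorem. It is finite, since $\sum_ig_{ii}$ shifts all the $\ell_k$ together.

Clearly $\Psi(t)\ge\omega(b)-\max_kb_k-\ln d$ for every $b$. By the minimax theorem, there is a $\zeta$ such that $\omega(b)-\zeta\cdot b\le\Psi(t)+\ln d$ throughout the cube $[-C_1N,C_1N]^d$. Now consider
\[
e^{\mathcal I(\zeta)-t\zeta(f)}=\int e^{-\zeta\cdot\ell}\,d\mathsf P .
\]
Divide the cube into $(2C_1N)^d$ unit cubes. The values of $\ell$ in each of them contribute at most $d\,e^{\Psi(t)+1}$. We have $|\ell_k|\le2N+\max_\tau|H(\tau)|$. So for a large integer $C_1$, Gaussian tail bounds show that the exterior contributes at most $e^{-N}\le e^{\Psi(t)}$. This proves (\ref{dual}).

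\emph{Step 2: interpolation.} We claim that
\begin{equation}
\mathcal I(\zeta)\ge cN\mathcal D(\zeta)^2-C\sqrt N .
\label{rate}
\end{equation}
The method is Guerra's interpolation \cite{Gue} with negative exponents, as in \cite{Tal}. Take numbers $|\lambda_k|\le1$ and nondecreasing step functions $y_k:[r_k,1]\to(0,1)$. Put $h_k=\beta^2r_k+\lambda_k$ and $Z(h)=\sum_\tau\exp(H(\tau)+h\sum_i\tau_i)$.

The factor $e^{H(\sigma^1)}$ has mean $e^{N\beta^2/4}$, and it shifts $H(\tau)$ by $\beta^2(\sum_i\tau_i)^2/2N$. By spin reversal, the shifted $Z_k$ is at most $Z(h_k)\exp(C\sqrt N-N\lambda_kr_k-N\beta^2r_k^2/2)$. Thus
\begin{equation}
\frac{\mathcal I(\zeta)}N\ge\ln2+\frac{\beta^2}4+\sum_k\zeta_k\Bigl(\lambda_kr_k+\frac{\beta^2r_k^2}2\Bigr)+\frac1N\ln E\prod_kZ(h_k)^{-\zeta_k}-\frac C{\sqrt N}.
\label{shift}
\end{equation}

Build a tree with trunk $[0,1]$. At each height $r_k$ attach an independent Ruelle cascade, whose parameters are the values of $y_k$. It branches at $r_k$ and at the jumps of $y_k$. Its leaves $\alpha$ lie at height $1$ and carry the unnormalized weights $v_{k\alpha}$. For two leaves let $\rho$ be the height at which their paths separate, with $\rho=1$ if the leaves are equal. For two configurations let $r=\tau\cdot\tau'/N$. We compare two Gaussian processes indexed by $(k,\alpha,\tau)$:
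\[
\mathsf X^1=H(\tau)+\beta\sqrt N\int_0^1\sqrt s\,dB_0^{k\alpha}(s),\qquad
\mathsf X^0=\beta\sum_{i=1}^N\tau_iB_i^{k\alpha}(1).
\]
Here $B_0,\dots,B_N$ are independent Brownian motions along the tree. The covariance of $\mathsf X^1$ exceeds that of $\mathsf X^0$ by $N\beta^2(r-\rho)^2/2$, which vanishes on the diagonal. The function
\[
\prod_k\Bigl(\sum_{\alpha,\tau}v_{k\alpha}\exp\bigl(\mathsf X_{k\alpha\tau}+h_k{\textstyle\sum_i}\tau_i\bigr)\Bigr)^{-\zeta_k}
\]
has nonnegative mixed second derivatives. By Gaussian interpolation, its mean for $\mathsf X^1$ is at least its mean for $\mathsf X^0$. (Fix the weights, truncate the sums and pass to the limit.)

Both means are computed by the invariance of cascades \cite[Ch.~2]{Book}. It states that $\sum_\alpha v_{k\alpha}e^{F_\alpha}$ has the law of $e^{F_0}\sum_\alpha v_{k\alpha}$, where $F_0$ results from the Parisi recursion $F\mapsto y^{-1}\ln Ee^{yF}$. We apply this given $H$ and the motions on the trunk. The sums $\sum_\alpha v_{k\alpha}$ are positive stable variables, so their negative moments are finite and cancel from the two sides. With $z$ the distribution function of $\zeta$, what remains is
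\begin{multline*}
\frac1N\ln E\prod_kZ(h_k)^{-\zeta_k}+\frac{\beta^2}2\int_0^1s(1-z)^2ds-\frac{\beta^2}2\sum_k\zeta_k\int_{r_k}^1sy_k\,ds\\
\ge-\ln2+\ln E\exp\Bigl(-\sum_k\zeta_ku^{y_k}(r_k,\beta B_{r_k}+h_k)\Bigr).
\end{multline*}
By continuity, $y_k$ may now also take the values $0$ and $1$.

Insert this in (\ref{shift}). Remove the drift $\beta^2r_k$ by the Cameron-Martin formula, which produces a factor $e^{\beta B_1-\beta^2/2}$. Use also $\sum_k\zeta_kr_k^2/2=\int s(1-z)\,ds$ and $\sum_k\zeta_k\int_{r_k}^1sz\,ds=\int sz^2ds$. We find
\begin{multline}
\frac{\mathcal I(\zeta)}N+\frac C{\sqrt N}\ge\ln E\exp\Bigl(\beta B_1-\sum_k\zeta_ku^{y_k}(r_k,\beta B_{r_k}+\lambda_k)\Bigr)\\
+\sum_k\zeta_k\Bigl[\lambda_kr_k+\frac{\beta^2}2\int_{r_k}^1s(y_k-z)\,ds\Bigr].
\label{bound}
\end{multline}

At $\lambda_k=0$ and $y_k=z$, the exponential in (\ref{bound}) equals
\[
(1+\tanh\beta B_1)\,\exp\int_0^1z(s)\,d\bigl[u^z(s,\beta B_s)\bigr].
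\]
By It\^o's formula, the second factor is the Girsanov density that turns $\beta B$ into the process $X$ of Appendix~\ref{appP}. The first factor then becomes $1+M_1$, which has mean one. Apply Jensen's inequality to (\ref{bound}) with respect to this probability density, and expand $u^{y_k}$ by (\ref{expand}). We have $E(1+M_1)M_r=\varphi(r)$, and $M_1$ is orthogonal to even functions of $X_r$. If $|\lambda_k|\le\theta$ and $|y_k-z|\le\theta$, the right side of (\ref{bound}) is therefore at least
\[
\sum_k\zeta_k\Bigl[\lambda_k\bigl(r_k-\varphi(r_k)\bigr)+\frac{\beta^2}2\int_{r_k}^1(z-y_k)(\varphi-s)\,ds\Bigr]-C\theta^2 .
\]
Choose $\lambda_k=\theta\operatorname{sign}(r_k-\varphi(r_k))$ and $y_k=(1-\theta)z+\theta\one_{[r_k^*,1]}$, where $r_k^*$ minimizes $V$ on $[r_k,1]$. The last expression is then at least $\theta\mathcal D(\zeta)/2-C\theta^2$. Taking $\theta=c\mathcal D(\zeta)$ proves (\ref{rate}).

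\emph{Step 3: near linearity.} Take $t=\pm N^{3/4}$, and put $\psi(t)=\Psi(t)+tx(s)$. Since $\zeta(f)=z(s)$, Eqs.~(\ref{dual}) and (\ref{rate}) and Lemma~\ref{scalar} give
\[
\psi(t)\ge cN\|\Theta\|_\infty^{60}-N^{3/4}|z(s)-x(s)|-C\sqrt N\ln N .
\]
The first term dominates the second unless $\|\Theta\|_\infty\le Ch^2$, where $h=N^{-1/480}$. In that case we use that $z$ is monotone and that $x$ is Lipschitz on $[s-h,s+h]$, by admissibility. This gives $|z(s)-x(s)|\le2\|\Theta\|_\infty/h+Ch\le Ch$. In both cases $\psi(t)\ge-Ch|t|$.

Since $\psi$ is concave and $\psi(0)=0$, the same bound holds for all $|t|\le1$. Hence $|\psi'(0)|=|\mu(f)-\mu_N(f)|\le Ch$, which is the first assertion of Proposition~\ref{GG}. Moreover $|\psi'''|\le C$ on $[-1,1]$, because $0\le f\le1$. Expanding $\psi(\sqrt h)+\psi(-\sqrt h)$ gives
\begin{equation}
-\Psi''(0)\le C\sqrt h .
\label{flat}
\end{equation}

\emph{Step 4: near equality in the Brascamp-Lieb inequality.} Fix any $\sigma^1$. Let $A$ be a $C^1$ function of the weights $G(\tau)$, with partial derivatives $A'(\tau)$. Its gradient in $g$ is $\Cov_G(A',\nabla H)$. The potential of $\nu$ has Hessian $\mathsf H={\rm Id}+\Cov_G(\nabla H)$. The Cauchy-Schwarz inequality gives $\nabla A\cdot\mathsf H^{-1}\nabla A\le\Var_GA'$. The Brascamp-Lieb inequality \cite{BL} states that $\Var_\nu A\le E_\nu(\nabla A\cdot\mathsf H^{-1}\nabla A)$. So the bilinear form
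\[
\mathcal Q(A_1,A_2)=E_\nu\Cov_G(A_1',A_2')-\Cov_\nu(A_1,A_2)
\]
is positive semidefinite.

Take $A_2=G(f)$. Direct differentiation gives
\[
\mathcal Q(A_2,A_2)=E_\nu G(f^2)-2E_\nu G(f)^2+\mu_N(f)^2=-\Psi''(0).
\]
Take for $A_1$ the Gibbs average of $\Phi$ over $\sigma^2,\dots,\sigma^n$. Then $|A_1'|\le n+\Lambda$, so $\mathcal Q(A_1,A_1)\le(n+\Lambda)^2$. By (\ref{flat}) and the Cauchy-Schwarz inequality for $\mathcal Q$,
\[
|\mathcal Q(A_1,A_2)|\le C(n+\Lambda)N^{-1/1920}\le(n+\Lambda)N^{-\gamma}.
\]
Finally $\Cov_G(A_1',A_2')=\partial_tA_1(G^{tf})|_{t=0}$, which is the Gibbs average of $D_f\Phi+\Phi\sum_{l\ge2}(f(Q_{1l})-G(f))$. Also $\Cov_\nu(A_1,A_2)=E_\nu A_1(G(f)-\mu_N(f))$. The average of $\mathcal Q(A_1,A_2)$ over $\sigma^1$ is thus exactly the expectation in (\ref{gg}). \qed

\end{document}
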